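# For $p\neq 2$, the law of the $L^p$ norm determines a Baire-typical centered Gaussian process up to a weight and a time change

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $1\le p<\infty$, $p\ne2$, and give the centered Gaussian laws on $L^p[0,1]$ the topology of weak convergence. We find a dense $G_\delta$ set of such laws with the following property. If the law of $\zeta_1$ lies in this set, and if $\zeta_2$ is any centered Gaussian process whose $L^p$ norm is distributed as that of $\zeta_1$, then $\zeta_2(t)$ has the law of $w(t)\zeta_1(\varphi(t))$, for some weight $w$ and some measurable time change $\varphi$. A similar statement holds for convergence in law. The exceptional laws are also dense. For $p=2$, by contrast, the law of the norm determines only the Karhunen-Loève eigenvalues.

## 1. Introduction and results

### 1.1. Identities in law between $L^p$ norms

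Let $1\le p<\infty$, and let $\|\cdot\|$ be the norm of the real space $L^p=L^p[0,1]$. By a *process* we mean a centered Gaussian random element of $L^p$. Throughout, $N,\omega_1,\omega_2,\ldots$ are independent $N(0,1)$ variables, $\omega$ is a vector of the first few $\omega_i$, and $\gamma_p=E|N|^p$.

When $p=2$, a process has a Karhunen-Loève [KL] expansion $\sum_k\omega_k\sqrt{\lambda_k}\,e_k$. Deheuvels [6] computed these expansions for a family of time-changed, mean-centered Wiener processes, and found that they share their eigenvalues with weighted Brownian bridges. This accounts for identities such as

$$(1.1)\qquad \int_0^1\Big\{W(t)-\int_0^1W(u)du\Big\}^2dt\stackrel{\text{law}}{=}\int_0^1B^2(t)dt,$$

which also follow from stochastic Fubini theorems (see [7]). He then asked what an identity of this kind says about the two processes. His answer is Theorem 1.2 of [6].

**Fact 1.1.** *The $L^2$ norms of two processes have the same law if and only if the processes have the same KL eigenvalues.*

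The law of the $L^2$ norm thus carries no information on the eigenfunctions. We ask the same question for the identity

$$(1.2)\qquad \int_0^1|\zeta_1(t)|^pdt\stackrel{\text{law}}{=}\int_0^1|\zeta_2(t)|^pdt,\qquad p\ne2.$$

There is an obvious way to satisfy (1.2). Call a pair of Borel maps $w:[0,1]\to\mathbb R$ and $\varphi:[0,1]\to[0,1]$ *admissible* if $\varphi$ maps the measure $|w(t)|^pdt$ to Lebesgue measure. The time change $\varphi$ need not be monotone or one-to-one. For such a pair, the operator

$$(1.3)\qquad Th(t)=w(t)h(\varphi(t))$$

preserves the norm of every path. The converse is due to Lamperti [11] (see also Ch. 15 in [15]).

**Fact 1.2.** *For $p\ne2$, every linear isometry of $L^p$ into itself is of the form (1.3), with $(w,\varphi)$ admissible.*

Let $\mathcal G_p$ be the set of laws of processes, with the topology of weak convergence. It is closed in the space of Borel probability measures on $L^p$, and is therefore Polish. We identify a process with its law when convenient. Our main result says that, typically, (1.2) holds only for the obvious reason.

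**Theorem 1.1.** *Let $1\le p<\infty$, $p\ne2$. There is a dense $G_\delta$ set $\mathcal R_p\subset\mathcal G_p$ such that, for each $\zeta_1\in\mathcal R_p$ and each $\zeta_2\in\mathcal G_p$, the identity (1.2) holds if and only if*

$$(1.4)\qquad \zeta_2\stackrel{\text{law}}{=}w\cdot(\zeta_1\circ\varphi)\quad\text{for some admissible pair }(w,\varphi).$$

The proof is given in Section 2.1.

**Remark 1.1.** (1) Only $\zeta_1$ is required to be typical. The process $\zeta_2$ is arbitrary. The theorem holds equally on $[0,1]^d$, which is isomorphic to $[0,1]$ as a measure space.

(2) For $p=2$, the conclusion fails for every $\zeta_1$ with two distinct positive eigenvalues. By Fact 1.1, we may choose the two corresponding eigenspaces of $\zeta_2$ to be disjointly supported or not, and (1.3) cannot alter this property.

(3) The theorem is a statement of Baire category. It does not decide whether a given process, such as $W$ or $B$, has the property, and it does not cover $p=\infty$.

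(4) Apart from Fact 1.1, the closest results known to us concern finitely many Gaussian variables. Mukherjea [14] surveys the identification of a normal vector from its maximum or minimum. Grünbaum [9] found orthogonally inequivalent Gaussian cubics with the same law. Chen, Li, Li and Zhang [5] recover certain polynomial maps from the joint law of many outputs, and Assaad [1] recovers a polynomial from its mixed moments at correlated Gaussian vectors. Here we observe the law of a single real variable, and recover a measure on an infinite-dimensional space.

### 1.2. Limit laws and exceptional processes

On $\mathcal R_p$, a limit theorem for the norm already implies a functional limit theorem.

**Theorem 1.2.** *The set $\mathcal R_p$ of Theorem 1.1 may be chosen so that the following also holds. If $\zeta\in\mathcal R_p$, $\zeta_j\in\mathcal G_p$, and $\|\zeta_j\|\to\|\zeta\|$ in law, then there are invertible isometries $T_j$ of the form (1.3) such that $T_j\zeta_j\to\zeta$ in law in $L^p$.*

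Some restriction on $\zeta_1$ in Theorem 1.1 is necessary, even if we allow isometries defined only on the support of its law.

**Proposition 1.1.** *Let $1\le p<\infty$, $p\ne2$. For a dense set of $\zeta_1\in\mathcal G_p$, there is a $\zeta_2\in\mathcal G_p$ satisfying (1.2) whose law is not the image of that of $\zeta_1$ under any linear isometry of its support.*

### 1.3. Step processes and the nugget effect

From now on, $1\le p<\infty$ and $p\ne2$. A *step process of order $n$* equals $X_i$ on $[\frac{i-1}n,\frac in)$, where $(X_1,\ldots,X_n)$ is a nonsingular centered Gaussian vector. Averaging over these intervals and adding a small noise shows that step processes are dense in $\mathcal G_p$. We call a step process *rigid* if every step process of the same order, with the same law of the norm, is obtained from it, in law, by permuting the $X_i$ and changing their signs.

**Proposition 1.2.** *The rigid step processes are dense in $\mathcal G_p$.*

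Rigidity rules out only a finite-dimensional family of competitors. The main difficulty is to rule out all the others. For this we add to a step process $\zeta_0$ a small noise with independent values on a very fine grid, called a *nugget* in geostatistics. As the mesh tends to zero, the law of the $p$-th power of the norm tends to the law $L_\varepsilon$ of

$$(1.5)\qquad \int_0^1E\big(|\zeta_0(t)+\varepsilon N|^p\,\big|\,\zeta_0\big)dt,$$

where $N$ is independent of $\zeta_0$. We will read a determinant and a multivariate kurtosis from the left endpoint of $L_\varepsilon$. As $\varepsilon\to0$, these force every competitor to attain equality in Ball's volume inequality for subspaces of $L^p$. The competitor is then asymptotically isometric to a step process of order $n$, and rigidity applies.

To state the result, let $\mathcal L(\zeta)$ be the law of $\|\zeta\|^p$. Given independent copies $\zeta^{(1)},\zeta^{(2)},\ldots$ of $\zeta$, let $\mathcal M(\zeta)$ be the law of the countable array

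$$(1.6)\qquad \Big\{\Big\|\sum_ia_i\zeta^{(i)}\Big\|:\ (a_i)\text{ rational and finitely supported}\Big\}.$$

Both $\mathcal L$ and $\mathcal M$ are continuous for weak convergence. We fix a metric, denoted by dist, for the weak convergence of laws of arrays.

**Proposition 1.3.** *Let $\zeta_0$ be a rigid step process, and let $\eta>0$. For all sufficiently small $\varepsilon>0$, the law $L_\varepsilon$ has an open neighborhood $\mathcal U$ such that, for every $\zeta\in\mathcal G_p$,*

$$(1.7)\qquad \mathcal L(\zeta)\in\mathcal U\quad\Rightarrow\quad \operatorname{dist}\big(\mathcal M(\zeta),\mathcal M(\zeta_0)\big)\le\eta.$$

Section 2.1 derives the two theorems from these propositions. Propositions 1.3, 1.2 and 1.1 are proved in Sections 2.2, 2.3 and 2.4, respectively. Anderson's inequality, Gaussian concentration and the other standard properties of Gaussian measures that we use can be found in [4].

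## 2. Proofs

### 2.1. Proof of Theorems 1.1 and 1.2

Let $O_k$ be the set of $\zeta$ such that $\mathcal L(\zeta)$ has an open neighborhood $\mathcal U$ for which $\{\mathcal M(\zeta'):\mathcal L(\zeta')\in\mathcal U\}$ has diameter at most $1/k$. This set is open, because $\mathcal L$ is continuous.

It is also dense. Let $\zeta_0$ be rigid of order $n$, and let $N_m$ be an independent step process of order $mn$ with independent $N(0,1)$ values. By the law of large numbers, $\mathcal L(\zeta_0+\varepsilon N_m)\to L_\varepsilon$ as $m\to\infty$. Proposition 1.3, with $\eta=1/(2k)$, gives $\zeta_0+\varepsilon N_m\in O_k$ for small $\varepsilon$ and all $m\ge m(\varepsilon)$. Since $E\|\varepsilon N_m\|^p=\gamma_p\varepsilon^p$ for every $m$, the closure of $O_k$ contains $\zeta_0$. Density now follows from Proposition 1.2.

The laws with full support form a $G_\delta$ set, since giving positive mass to a fixed open ball is an open condition. They are dense, as one sees by adding a small independent process with full support. Let $\mathcal R_p$ be the intersection of this set with all the $O_k$. It is a dense $G_\delta$ set, and, for $\zeta\in\mathcal R_p$,

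$$(2.1)\qquad \mathcal L(\zeta_j)\to\mathcal L(\zeta)\quad\Rightarrow\quad\mathcal M(\zeta_j)\to\mathcal M(\zeta).$$

*Proof of Theorem 1.1.* Clearly (1.4) implies (1.2). Conversely, (1.2) and (2.1) give $\mathcal M(\zeta_1)=\mathcal M(\zeta_2)$. We use a linear form of the Gromov–Vershik reconstruction argument (see Ch. $3\frac12$ in [8]).

Couple infinite samples $(h_i)$ of $\zeta_1$ and $(h_i')$ of $\zeta_2$ so that their arrays (1.6) agree almost surely. Fix an outcome for which the arrays agree and the empirical measures of both samples converge weakly to their respective laws. Then $(h_i)$ is dense in $L^p$, and $h_i\mapsto h_i'$ extends to a linear isometry $T$ of $L^p$ into itself. This map carries the empirical measures of the first sample to those of the second. Hence $T\zeta_1\stackrel{\text{law}}{=}\zeta_2$, and Fact 1.2 gives (1.4). □

*Proof of Theorem 1.2.* Let $\beta$ be the transportation distance for the cost $1\wedge\|h-h'\|$, which metrizes weak convergence. Since we may pass to arbitrary subsequences, it suffices to find, for each $\eta>0$, invertible isometries with $\liminf_j\beta(T_j\zeta_j,\zeta)\le3\eta$.

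By (2.1) and Skorokhod's theorem, we may couple samples $(h_i)_i$ of $\zeta$ and $(h_{i,j})_i$ of $\zeta_j$ so that the arrays converge almost surely. Let $m_k,m_{k,j}$ be the empirical measures of their first $k$ terms, and $m_k',m_{k,j}'$ those of the next $k$ terms. The distance $\beta(m_{k,j},m'_{k,j})$ is a bounded continuous function of the array. By convexity of $\beta$,

$$\limsup_jE\beta(m_{k,j},\zeta_j)\le\lim_jE\beta(m_{k,j},m_{k,j}')=E\beta(m_k,m_k'),$$

and the right side tends to $0$ as $k\to\infty$. By Fatou's lemma, we may fix $k$, and an outcome, such that the arrays converge, $(h_i)$ is dense, and

$$(2.2)\qquad\beta(m_k,\zeta)+\liminf_j\beta(m_{k,j},\zeta_j)<\eta.$$

Choose $n$ so that $h_1,\ldots,h_k$ are within $\eta$ of the span of the normalized indicators $f_1,\ldots,f_n$ of the intervals $[\frac{l-1}n,\frac ln)$. By density and a diagonal argument, we can pick $f_{l,j}$ among the $h_{i,j}$ so that the norm of each linear combination of $h_{1,j},\ldots,h_{k,j},f_{1,j},\ldots,f_{n,j}$ tends to the norm of the same combination of $h_1,\ldots,h_k,f_1,\ldots,f_n$.

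The function $D(a,b)=|a+b|^p+|a-b|^p-2|a|^p-2|b|^p$ has the sign of $p-2$, and vanishes only when $ab=0$ (see [11]). By homogeneity and compactness, for each $\delta>0$,

$$(|a|\wedge|b|)^p\le\delta(|a|^p+|b|^p)+C_\delta|D(a,b)|.$$

For $l\ne l'$ we have $\int D(f_{l,j},f_{l',j})\to0$, and hence $|f_{l,j}|\wedge|f_{l',j}|\to0$ in $L^p$. After modifications of norm $o(1)$, we may therefore assume that the $f_{l,j}$ have norm one and that the sets $\{f_{l,j}\ne0\}$ partition $[0,1]$.

Atomless standard probability spaces are isomorphic, so there is an invertible isometry with $T_jf_{l,j}=f_l$ for all $l$. Then $\limsup_j\|T_jh_{i,j}-h_i\|\le2\eta$ for $i\le k$. Together with (2.2), this gives the required bound. □

### 2.2. Proof of Proposition 1.3

We first describe the objects which arise as limits of competitors. A *model of rank $r$* consists of a finite measure $\mu$, a function $\sigma\ge0$ in $L^p(\mu)$, and a vector $e=(e_1,\ldots,e_r)$ of linearly independent elements of $L^p(\mu)$. For $x\in\mathbb R^r$, put

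$$\nu(x)=\|x\cdot e\|_{L^p(\mu)},\qquad F(x)=\int E|x\cdot e+\sigma N|^pd\mu.$$

The *law of the model* is the law of $F(\omega)$. The function $F$ is even and convex, and Minkowski's inequality gives

$$(2.3)\qquad|F(x)^{1/p}-\nu(x)|\le F(0)^{1/p}.$$

We will use the smooth even function

$$\Gamma(z)=\frac{E|N+z|^p-\gamma_p}{p\gamma_p}=\frac{z^2}2+\Delta(z).$$

Its second derivative is $E|N+z|^{p-2}/E|N|^{p-2}$ for $p>1$, and $e^{-z^2/2}$ for $p=1$. By Anderson's inequality, $\Gamma''-1$ has the sign of $p-2$. Hence

$$(2.4)\qquad(p-2)\Delta(z)\ge0\ \text{ for all }z,\qquad\Delta(z)\sim\frac{p-2}{24}z^4\ \text{ as }z\to0.$$

The second relation follows by expanding $E|N+z|^p=E(|N|^pe^{zN-z^2/2})$.

Set $q=p\vee2$. The function $\Gamma(z)$ is of exact order $z^2$ for $|z|\le1$, and of exact order $|z|^p$ for $|z|\ge1$. Thus $\Gamma(\tau z)\ge c\tau^q\Gamma(z)$ for $0\le\tau\le1$, and $F-F(0)$ satisfies an inequality of the same form. Since $F-F(0)$ is convex and positive on the unit sphere, each model admits a constant $c>0$ such that

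$$(2.5)\qquad F(x)-F(0)\ge c\,(|x|^q\wedge|x|).$$

Write the values of $\zeta_0$ as $A\omega$, with $A$ an invertible $n\times n$ matrix. Then $L_\varepsilon$ is the law of the *reference model*, in which $\mu$ is Lebesgue measure, $\sigma=\varepsilon$, and $e(t)$ is the $i$-th row of $A$ on the $i$-th interval. Its norm is denoted by $\nu_0$. The left endpoint of $L_\varepsilon$ is $s_0=\gamma_p\varepsilon^p$. As $F$ is locally Lipschitz,

$$(2.6)\qquad L_\varepsilon([s_0,s_0+t])\ge ct^n\quad\text{for small }t>0.$$

The next lemma uses a triangular basis of Dvoretzky–Rogers type. A related analysis of limit laws of Gaussian polynomials is given in [10].

**Lemma 2.1.** *Fix $\varepsilon>0$, and let $\zeta_j$ be finite-rank processes with $\mathcal L(\zeta_j)\to L_\varepsilon$. There is a model of rank $r\le nq$ with law $L_\varepsilon$ such that, along a subsequence,*

$$(2.7)\qquad\zeta_j\stackrel{\text{law}}{=}\sum_{i\le r}\omega_ie_{i,j}+\rho_j,\qquad\Big\|\sum_{i\le r}x_ie_{i,j}\Big\|\to\nu(x),\qquad E\|\rho_j\|^p\to\gamma_p\varepsilon^p.$$

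*Here the $e_{i,j}$ are nonrandom, and the convergence is locally uniform in $x$.*

*Proof.* Write $\zeta_j=\sum_i\omega_ie_{i,j}$, with finitely many nonzero terms. After an orthogonal change of the $\omega_i$, we may assume that

$$b_{i,j}:=\|e_{i,j}\|=\max\Big\{\Big\|\sum_{l\ge i}x_le_{l,j}\Big\|:\sum_lx_l^2=1\Big\}.$$

Let $\phi_i$ be a functional of norm one with $\phi_i(e_{i,j})=b_{i,j}$. The vector $(\phi_i(e_{l,j}))_{l\ge i}$ has Euclidean length at most $b_{i,j}$, so $\phi_i(e_{l,j})=0$ for $l>i$. Induction on $i$ now gives

$$(2.8)\qquad b_{i,j}|x_i|\le2^{i-1}\Big\|\sum_lx_le_{l,j}\Big\|.$$

Moreover, $\phi_i(\zeta_j)-b_{i,j}\omega_i$ depends only on $\omega_1,\ldots,\omega_{i-1}$. Successive conditioning yields

$$P(\|\zeta_j\|\le y)\le P(b_{k,j}|N|\le y)^k.$$

By tightness, there is a $y$ for which the left side is at least $1/2$ for all $j$. Hence $\sup_jb_{1,j}<\infty$, and $\sup_jb_{k,j}\to0$ as $k\to\infty$.

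The norm $\|\zeta_j\|$ is a $b_{k+1,j}$-Lipschitz function of $(\omega_i)_{i>k}$. Gaussian concentration therefore shows that $\sup_jE\|\zeta_j\|^p<\infty$, and that $F_{k,j}:=E(\|\zeta_j\|^p\mid\omega_1,\ldots,\omega_k)$ satisfies

$$(2.9)\qquad\sup_jE\big|\,\|\zeta_j\|-F_{k,j}^{1/p}\big|\le C_p\sup_jb_{k+1,j}\to0\quad\text{as }k\to\infty.$$

Let $S$ be the closed unit ball of $\ell^2$, which is compact and metrizable in the product topology. Put $v_j=(\sum_ie_{i,j}^2)^{1/2}$, and let $\mu_j$ be the image on $S$ of $v_j(t)^pdt$ under $t\mapsto(e_{i,j}(t)/v_j(t))_i$. The masses $E\|\zeta_j\|^p/\gamma_p$ are bounded, so $\mu_j\to\mu$ weakly along a subsequence. For each $k$,

$$F_{k,j}\to F_k:=\int_SE_N\Big|\sum_{i\le k}\omega_iu_i+\Big(1-\sum_{i\le k}u_i^2\Big)^{1/2}N\Big|^p\mu(du),$$

because $F_{k,j}$ is the integral of the same continuous function against $\mu_j$.

Define $e_i(u)=u_i$ and $\sigma(u)=(1-|u|^2)^{1/2}$. The series $\zeta_\infty=\sum_i\omega_ie_i$ defines a centered Gaussian element of $L^p(\mu)$. The functional $\Phi(h)=\int E|h+\sigma N|^pd\mu$ is continuous, convex and even, and

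$$F_k=E\big(\Phi(\zeta_\infty)\mid\omega_1,\ldots,\omega_k\big).$$

By martingale convergence and (2.9), $\Phi(\zeta_\infty)$ has law $L_\varepsilon$. Since $\Phi$ is minimal at $0$, which is in the support of $\zeta_\infty$, we have $\Phi(0)=s_0$.

The norms $\|e_i\|_{L^p(\mu)}=\lim_jb_{i,j}$ are nonincreasing. If $e_k\ne0$, then $e_1,\ldots,e_k$ are linearly independent by (2.8). Anderson's inequality and (2.5) then give

$$L_\varepsilon([s_0,s_0+t])\le P\Big(\Phi\Big(\sum_{i\le k}\omega_ie_i\Big)\le s_0+t\Big)=O(t^{k/q}).$$

By (2.6), $k\le nq$. Let $r$ be the number of nonzero $e_i$, and put $\rho_j=\sum_{i>r}\omega_ie_{i,j}$. Both limits in (2.7) follow from $\mu_j\to\mu$. □

Any model with law $L_\varepsilon$ has $F(0)=s_0$, so $\varepsilon^{-p}\sigma^pd\mu$ is a probability measure. We write $E_0$ for its expectation, and regard $\xi=\varepsilon e/\sigma$ as a random vector under it. Then

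$$(2.10)\qquad\nu(x)^p=E_0|x\cdot\xi|^p+p\gamma_pR(x),\quad\text{where}\quad R(x)=\frac1{p\gamma_p}\int_{\{\sigma=0\}}|x\cdot e|^pd\mu.$$

In the reference model, $R=0$, the matrix $E_0\,\xi\xi^\top$ equals $C_0:=A^\top A/n$, and $\xi^\top C_0^{-1}\xi=n$ identically.

**Lemma 2.2.** *Suppose that a model of rank $r\ge n$ has law $L_\varepsilon$. Then $r=n$, the matrix $C=E_0\,\xi\xi^\top$ is finite, and*

$$(2.11)\qquad\det C=\det C_0,\qquad K:=E_0(\xi^\top C^{-1}\xi)^2\le n^2+\frac{4\varepsilon^2}{|p-2|}\big(\operatorname{tr}C^{-1}+\operatorname{tr}C_0^{-1}\big).$$

*Moreover, $x^\top Cx\ge\nu(x)^2$ if $p<2$, and $x^\top Cx\le\nu(x)^2$ if $p>2$.*

*Proof.* We have $F(\varepsilon x)=s_0(1+pG(x))$, where $G(x)=E_0\Gamma(x\cdot\xi)+R(x)$. The law of the model therefore determines

$$Z(\lambda)=Ee^{-\lambda G(\omega/\varepsilon)}=\Big(\frac{\varepsilon^2}{2\pi}\Big)^{r/2}\int_{\mathbb R^r}e^{-\lambda G(x)-\varepsilon^2|x|^2/2}dx.$$

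Laplace's method, applied to the reference model with the help of (2.4), gives, as $\lambda\to\infty$,

$$(2.12)\qquad Z(\lambda)=\frac{\varepsilon^n\lambda^{-n/2}}{\sqrt{\det C_0}}\Big\{1-\frac1\lambda\Big(\frac{p-2}8n^2+\frac{\varepsilon^2}2\operatorname{tr}C_0^{-1}\Big)+o\Big(\frac1\lambda\Big)\Big\}.$$

We first compare leading terms.

*The case $p<2$.* Substitute $x=y/\sqrt\lambda$. By (2.5), $\lambda G(y/\sqrt\lambda)\ge c(|y|^2\wedge|y|)$ for $\lambda\ge1$. By Fatou's lemma and the bound $\Gamma(z)\le z^2/2$, the quantity $\lambda G(y/\sqrt\lambda)$ tends to $\frac12E_0(y\cdot\xi)^2$ if $R(y)=0$. It tends to $\infty$ if $R(y)>0$. The set of $y$ with a finite limit is a linear subspace.

By dominated convergence, $\lambda^{r/2}Z(\lambda)$ has a finite limit, which is zero unless $R\equiv0$ and $C$ is finite. Since $r\ge n$, (2.12) forces $r=n$, $R\equiv0$, and $\det C=\det C_0$. Jensen's inequality and (2.10) give $x^\top Cx\ge\nu(x)^2$.

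*The case $p>2$.* Here (2.10) shows directly that $C$ is finite and that $x^\top Cx\le\nu(x)^2$. Let $b=\dim\ker C$ and $a=r-b$. Decompose $x=(x',x'')$ orthogonally, with $x''\in\ker C$. By (2.10), $R(0,x'')>0$ for $x''\ne0$.

Substitute $x'=\lambda^{-1/2}y'$ and $x''=\lambda^{-1/p}y''$. Up to a constant factor, $\lambda^{a/2+b/p}Z(\lambda)$ becomes

$$I(\lambda)=\iint\exp\Big\{-\lambda E_0\Gamma\Big(\frac{y'\cdot\xi}{\sqrt\lambda}\Big)-R\big(\lambda^{\frac1p-\frac12}y',y''\big)-\frac{\varepsilon^2|y'|^2}{2\lambda}-\frac{\varepsilon^2|y''|^2}{2\lambda^{2/p}}\Big\}dy'dy''.$$

Now $\Gamma(z)\ge z^2/2$, and a marginal of an even log-concave function is largest at $0$, by Prékopa's theorem. Thus

$$I(\lambda)\le\int e^{-y'^\top Cy'/2}dy'\int\exp\Big\{-R(0,y'')-\frac{\varepsilon^2|y''|^2}{2\lambda^{2/p}}\Big\}dy''.$$

The right side increases to a limit $I\in(0,\infty)$, and Fatou's lemma gives $I(\lambda)\to I$. By (2.12), it follows that $a/2+b/p=n/2$ and that $I(\lambda)=I+O(1/\lambda)$. If $b>0$, the last display gives $I(\lambda)\le I-c\lambda^{-2/p}$ for large $\lambda$, a contradiction. Hence $b=0$, $r=n$, and $\det C=\det C_0$.

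*The second term.* In both cases, let $X$ be $N(0,C^{-1})$. The expression in braces in (2.12) equals $Ee^{-V_\lambda}$, where

$$V_\lambda=\lambda E_0\Delta\Big(\frac{X\cdot\xi}{\sqrt\lambda}\Big)+\lambda^{1-p/2}R(X)+\frac{\varepsilon^2|X|^2}{2\lambda}.$$

Note that $EE_0(X\cdot\xi)^4=3K$, where $K$ is not yet known to be finite. If $p<2$, then $R=0$ and $\Delta\le0$. The inequality $e^{-V}-1\ge-V$, Fatou's lemma and (2.4) give

$$\lim\lambda(Ee^{-V_\lambda}-1)\ge\frac{2-p}8K-\frac{\varepsilon^2}2\operatorname{tr}C^{-1}.$$

If $p>2$, all terms of $V_\lambda$ are nonnegative. Fatou's lemma, applied first to $E_0$ and then to $E$, gives

$$\lim\lambda(1-Ee^{-V_\lambda})\ge\frac{p-2}8K.$$

In either case, comparison with (2.12) yields (2.11). □

The inequality below is due to Ball [2]. The equality case is due to Barthe [3] for discrete laws, and to Lutwak, Yang and Zhang [12] in general. We write $B_p^n$ for the unit ball of $\ell_p^n$.

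**Fact 2.1.** *Let $\theta$ be a random unit vector in $\mathbb R^n$ with $E\,\theta\theta^\top=I/n$, and let $1\le p<\infty$. The volume of $\{y:nE|y\cdot\theta|^p\le1\}$ is at most that of $B_p^n$. If $p\ne2$ and equality holds, then $\theta$ is concentrated on the vectors of an orthonormal basis and their opposites, so that this body is an orthogonal image of $B_p^n$.*

*Proof of Proposition 1.3.* Suppose that the assertion fails along a sequence $\varepsilon\to0$. For each such $\varepsilon$, there are processes $\zeta_j$ with $\mathcal L(\zeta_j)\to L_\varepsilon$ and

$$(2.13)\qquad\operatorname{dist}(\mathcal M(\zeta_j),\mathcal M(\zeta_0))>\eta.$$

By continuity we may take them of finite rank. Lemma 2.1 supplies a model, whose data we mark with the index $\varepsilon$. We pass to subsequences without further mention, and assume that the rank $r$ is constant.

By (2.3), $\nu_\varepsilon(\omega)\to\|\zeta_0\|$ in law. Since $\nu_\varepsilon(\omega)$ stochastically dominates $|N|\max_{|x|=1}\nu_\varepsilon(x)$, the norms $\nu_\varepsilon$ are bounded on the unit sphere. They thus converge to a seminorm $\nu$ on $\mathbb R^r$, with $\nu(\omega)\stackrel{\text{law}}{=}\|\zeta_0\|$. As $t\to0$,

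$$t^{-r}P(\nu(\omega)\le t)\to(2\pi)^{-r/2}\operatorname{vol}\{\nu\le1\}\in(0,\infty].$$

Comparison with the same formula for $\nu_0$ gives $r\ge n$. Lemma 2.2 then gives $r=n$, and therefore

$$(2.14)\qquad\operatorname{vol}\{\nu\le1\}=\operatorname{vol}\{\nu_0\le1\}.$$

In particular, $\nu$ is a norm. By Lemma 2.2, the matrices $C_\varepsilon$ have a fixed determinant, and are bounded away from zero if $p<2$, or bounded above if $p>2$. So they converge to a positive definite matrix $C$, with $\det C=\det C_0$.

Put $\theta_\varepsilon=(nC_\varepsilon)^{-1/2}\xi_\varepsilon$. Then $E_0\,\theta_\varepsilon\theta_\varepsilon^\top=I/n$, and (2.11) gives $E_0(|\theta_\varepsilon|^2-1)^2\to0$. Hence $\theta_\varepsilon$ converges in law to a vector $\theta$ as in Fact 2.1. By (2.10) and Fatou's lemma,

$$\big\{y:n\,\nu\big((nC)^{-1/2}y\big)^p\le1\big\}\subset\big\{y:nE|y\cdot\theta|^p\le1\big\}.$$

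By (2.14) and the equality of determinants, the volume of the left side is unchanged if $(\nu,C)$ is replaced by $(\nu_0,C_0)$. After this replacement, the left side is the inverse image of $B_p^n$ under the orthogonal matrix $A(A^\top A)^{-1/2}$. Fact 2.1 therefore shows that the two bodies above coincide, and that they are an orthogonal image of $B_p^n$.

Thus $(\mathbb R^n,\nu)$ is isometric to $\ell_p^n$. In other words, $\nu(x)=\|x\cdot e'\|$ for a step process $\zeta'=\omega\cdot e'$ of order $n$. We have $\mathcal L(\zeta')=\mathcal L(\zeta_0)$, so rigidity gives $\mathcal M(\zeta')=\mathcal M(\zeta_0)$. Finally, by (2.7), we can choose $j=j(\varepsilon)$ so large that $\mathcal M(\zeta_{j(\varepsilon)})\to\mathcal M(\zeta')$ as $\varepsilon\to0$. This contradicts (2.13). □

### 2.3. Proof of Proposition 1.2

We describe a step process of order $n$ by the inverse $Q$ of the covariance matrix of $(X_1,\ldots,X_n)$, and write $Q(y)=y^\top Qy$. Let $Y=(Y_1,\ldots,Y_n)$ have independent coordinates, with density $g(y)$ proportional to $e^{-|y|^p}$. A change of variables gives

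$$E\exp\Big\{-\lambda\sum_i|X_i|^p\Big\}=c_{n,p}\sqrt{\det Q}\ \lambda^{-n/p}\,E\exp\big\{-\tfrac12\lambda^{-2/p}Q(Y)\big\}.$$

The law of the norm therefore determines first $\det Q$, by letting $\lambda\to\infty$, and then the law of $Q(Y)$.

Call an orthogonal projection $Q_*$ of $\mathbb R^n$ *good* if the rigid matrices are dense among the positive definite matrices in some neighborhood of $Q_*$. In that case, every centered Gaussian law carried by $\ker Q_*$ is a limit of rigid laws. Indeed, if its covariance $\Sigma$ has range $\ker Q_*$, then $\delta(\Sigma+\delta Q_*)^{-1}\to Q_*$ as $\delta\to0$, and rigidity is invariant under scaling. The case of a smaller range follows by approximation.

We will also use the following observation. Let $Q_k\to Q_*$ and $Q_k'(Y)\stackrel{\text{law}}{=}Q_k(Y)$, with $Q_k,Q_k'$ positive definite. The traces agree, so, along a subsequence,

$$(2.15)\qquad Q_k'\to Q_*',\qquad Q_*'(Y)\stackrel{\text{law}}{=}Q_*(Y),\qquad\operatorname{rank}Q_*'=\operatorname{rank}Q_*.$$

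The ranks agree because, for a nonnegative form $Q$ of rank $r$, the probability $P(Q(Y)\le t)$ is of exact order $t^{r/2}$ as $t\to0$.

**Lemma 2.3.** *Let $p>1$, $p\ne2$. The projection $aa^\top$ is good for a dense set of unit vectors $a\in\mathbb R^n$.*

*Proof.* The function $M(s)=Ee^{sY_1}$ is even and entire. Put $\psi=M'/M$ and $u=M''/M$, regarded as power series at $0$.

First, $\psi$ is not rational. Otherwise $M=\pi e^\chi$ for polynomials $\pi,\chi$. Since $\log M(s)$ is of exact order $s^{p/(p-1)}$ at $+\infty$, the number $p/(p-1)$ would be an integer, whence $p<2$. Also, $M(is)\to0$ as $s\to\pm\infty$ would force exponential decay of $M(is)$. Then $g$ would be smooth, which is false for $p<2$.

Second, $u$ is not a polynomial. Otherwise it has an even degree $d$, and $u(d/dy)g=y^2g$ in the sense of distributions. Letting $y\to\infty$ gives $d(p-1)=2$, so again $p<2$. But this differential equation has a constant leading coefficient, and its solutions are smooth.

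Next, suppose that $(f_i)$ and $(g_j)$ are finite families of power series, each linearly independent over $\mathbb R(s)$. We claim that the products $f_i(s)g_j(\alpha s)$ are independent over $\mathbb R(s)$ for all but countably many $\alpha$. To see this, fix $d$, and choose a basis $h_l=s^{v_l}+\cdots$ of the real span of $\{s^kg_j:0\le k\le d\}$, with distinct $v_l$. The coefficients of $f_i(s)\alpha^{-v_l}h_l(\alpha s)$ are polynomials in $\alpha$. At $\alpha=0$ these series become $f_i(s)s^{v_l}$, which are independent over $\mathbb R$. Some minor is therefore a nonzero polynomial in $\alpha$. Excluding its roots for every $d$ proves the claim.

Choose a basis of the $\mathbb R(s)$-span of $1,\psi,u$, equal to either $\{1,\psi\}$ or $\{1,\psi,u\}$. Apply the claim repeatedly. For a dense set of $a\in\mathbb R^n$, the $|a_i|$ are distinct and nonzero, and the products $\prod_ig_i(a_is)$, with each $g_i$ in this basis, are independent over $\mathbb R(s)$. These properties survive normalization, so we take $|a|=1$.

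Let $H$ be a symmetric matrix with $E\{H(Y)(a\cdot Y)^{2l}\}=0$ for all $l\ge0$. By symmetry, $E\{H(Y)e^{sa\cdot Y}\}=0$, that is,

$$\sum_iH_{ii}u(a_is)+2\sum_{i<j}H_{ij}\psi(a_is)\psi(a_js)=0.$$

The first sum involves only products with at most one factor different from $1$. Hence $H_{ij}=0$ for $i\ne j$. Since $u$ is not a polynomial, $\sum_iH_{ii}a_i^l=0$ for infinitely many $l$, and so $H=0$. It follows that, for $L$ large, the polynomial map

$$Q\mapsto\big(EQ(Y)^l\big)_{1\le l\le L}$$

has an injective differential at $Q_*=aa^\top$. It is therefore one-to-one near $Q_*$.

Suppose that nonrigid matrices $Q_k$ tend to $Q_*$, with inequivalent competitors $Q_k'$. By (2.15), $Q_*'=bb^\top$ with $b\cdot Y\stackrel{\text{law}}{=}a\cdot Y$. We compare cumulants, as in Marcinkiewicz [13]. Since $\psi$ is not a polynomial, $\sum b_i^l=\sum a_i^l$ for infinitely many even $l$. Hence $b$ is a signed permutation of $a$. After applying a signed permutation to $Q_k'$, both sequences tend to $Q_*$. Local injectivity gives $Q_k'=Q_k$ for large $k$, a contradiction. □

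For $p=1$ the function $\psi$ is rational, and a different argument is needed.

**Lemma 2.4.** *Let $p=1$ and $n=100m$. Let $V\subset\mathbb R^n$ consist of the vectors which are constant on each of the $m$ consecutive blocks of $100$ coordinates. The orthogonal projection $Q_*$ with kernel $V$ is good.*

*Proof.* The vector $U=Y/\sum_i|Y_i|$ is uniform on the boundary of $B_1^n$ and independent of $\sum_i|Y_i|$. By moments, the law of $Q(Y)$ determines that of $Q(U)$.

Consider $Q_*'$ as in (2.15). By convexity, the right endpoint of the law of $Q_*'(U)$ is the largest diagonal entry of $Q_*'$. All diagonal entries of $Q_*$ equal $99/100$. Since the traces agree, the same holds for $Q_*'$. Comparing second moments now gives

$$\operatorname{tr}\big((Q_*')^2\big)=\operatorname{tr}Q_*'=\operatorname{rank}Q_*'=n-m.$$

Thus $Q_*'$ is an orthogonal projection. The matrix $I-Q_*'$ is nonnegative with diagonal $1/100$, so its entries are at most $1/100$ in modulus.

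It therefore suffices to prove the following. Let $Q,Q'$ be positive definite, with all entries of $Q-I$ and $Q'-I$ at most $1/50$ in modulus. Suppose that $Q'(Y)\stackrel{\text{law}}{=}Q(Y)$, and that the $Q_{ij}$, $i\le j$, are algebraically independent over $\mathbb Q$. Then $Q'$ is obtained from $Q$ by a signed permutation.

We locate the critical points of $Q$ on the faces of $B_1^n$. On a face with at least three vertices, an interior critical point is the minimum, and its value is at most $\frac13+\frac1{50}<0.4$. The vertices have values $Q_{jj}$. Each edge has a nondegenerate interior minimum, with value

$$v_{jk}^\pm=\frac{Q_{jj}Q_{kk}-Q_{jk}^2}{Q_{jj}+Q_{kk}\mp2Q_{jk}}\ge0.48.$$

Let $y$ be a vertex or an edge minimum. Let $z$ be a vertex of a facet containing $y$, outside the smallest face containing $y$. The derivative of $Q$ at $y$ in the direction $z-y$ is $2(y^\top Qz-Q(y))<0$.

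Take a smooth function $\chi$, equal to $0$ below $0.4$ and to $1$ above $0.45$. We expand $E\{\chi(Q(U))e^{i\lambda Q(U)}\}$ as $\lambda\to\infty$, using a partition of unity on each facet. Near a point which is not critical on its face, integration by parts along that face gives rapid decay. Near a vertex, we integrate by parts repeatedly in the $n-1$ directions $z-y$. Near an edge minimum, we do the same in the $n-2$ such directions, and apply stationary phase along the edge. The result is

$$i^{n-2}e^{i\pi/4}\lambda^{\frac32-n}\sum_{j<k,\pm}c_{jk}^\pm e^{i\lambda v_{jk}^\pm}+i^{n-1}\lambda^{1-n}\sum_jc_je^{i\lambda Q_{jj}}+O\big(\lambda^{\frac12-n}\big),$$

where all $c_{jk}^\pm$ and $c_j$ are positive. A trigonometric sum which tends to zero vanishes identically. Hence $Q$ and $Q'$ have the same set of edge values and the same set of diagonal entries.

These values are distinct for $Q$, and so, by counting, for $Q'$. After a permutation, the diagonals agree. Let $\mathbb F$ be the field they generate. The two edge values of $Q'$ attached to a pair $\{i,j\}$ lie in $\mathbb F(Q'_{ij})$, and are algebraically dependent over $\mathbb F$. They must therefore be the two edge values of $Q$ attached to a single pair $\{k,l\}$.

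Put $S=Q_{kk}+Q_{ll}$ and $S'=Q_{ii}+Q_{jj}$. Computing $|v^+-v^-|/(v^++v^-)$ and the harmonic mean of $v^\pm$ in both ways, we obtain

$$\frac{|Q'_{ij}|}{S'}=\frac{|Q_{kl}|}S,\qquad\frac{Q_{ii}Q_{jj}-(Q'_{ij})^2}{S'}=\frac{Q_{kk}Q_{ll}-Q_{kl}^2}S.$$

Eliminate $Q'_{ij}$. Since $Q_{kl}$ is transcendental over $\mathbb F$, the coefficients of $Q_{kl}^2$ agree, which gives $S'=S$. Hence $\{k,l\}=\{i,j\}$ and $Q'_{ij}=s_{ij}Q_{ij}$, with $s_{ij}=\pm1$.

Finally, the only part of $EQ(Y)^3$ which depends on the off-diagonal signs is

$$48(EY_1^2)^3\sum_{i<j<k}Q_{ij}Q_{jk}Q_{ik}.$$

Algebraic independence gives $s_{ij}s_{jk}s_{ik}=1$ for all triples. Thus $s_{ij}=s_is_j$ for suitable signs $s_i$, as required. □

*Proof of Proposition 1.2.* It suffices to approximate a step process of order $m$. On the grid of order $n=100m$, its law is carried by the subspace $V$ of Lemma 2.4. For $p=1$, that lemma shows that it is a limit of rigid laws. For $p>1$, Lemma 2.3 gives good projections $a_ka_k^\top$, with $a_k$ tending to a unit vector orthogonal to $V$. The projections of our law onto $a_k^\perp$ converge to it, and each of them is a limit of rigid laws. □

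### 2.4. Proof of Proposition 1.1

Identify $\mathbb R^4$ with $\mathbb C^2$, and consider the quartic forms

$$h_1(z_1,z_2)=\operatorname{Re}(\bar z_1z_2^3),\qquad h_2(z_1,z_2)=|z_2|^2\operatorname{Re}(\bar z_1z_2).$$

Put $F_i(x)=|x|^p\{1+\alpha h_i(x/|x|)\}$, with $\alpha>0$ small. The map $(z_1,z_2)\mapsto(z_1z_2/\bar z_2,z_2)$ preserves Gaussian measure and Euclidean length, and transforms $h_1$ into $h_2$. Hence $F_1(\omega)\stackrel{\text{law}}{=}F_2(\omega)$.

By the Funk–Hecke formula, the kernel $|u\cdot x|^p$ on $S^3$ acts on spherical harmonics of degrees $0$, $2$ and $4$ by multipliers proportional to

$$1,\qquad\frac p{p+4},\qquad\frac{p(p-2)}{(p+4)(p+6)}.$$

None of these is zero. For small $\alpha$, we can thus write $F_i(x)=\int_{S^3}|u\cdot x|^p\kappa_i(u)du$ with $\kappa_i>0$. Transporting $\kappa_i(u)^{1/p}\,u\cdot\omega$ to $[0,1]$ gives processes $\vartheta_i$ with $\|\vartheta_i\|^p=F_i(\omega)$.

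For $0<\tau<1$, the quantity

$$c_\tau(\zeta)=\operatorname{Cov}\Big(\|\zeta^{(1)}\|^p,\ \big\|\tau\zeta^{(1)}+\sqrt{1-\tau^2}\,\zeta^{(2)}\big\|^p\Big)$$

is invariant under linear isometries of the support. By Mehler's formula, the coefficient of $\tau^2$ in $c_\tau(\vartheta_i)$ is the squared norm of the second-chaos component of $F_i$. Since $h_1$ is harmonic of degree $4$, this component of $F_1$ is that of $|x|^p$. On the sphere, $h_2$ has mean zero and has a positive inner product with the harmonic form $\operatorname{Re}(\bar z_1z_2)$. So $F_2$ has an additional nonzero orthogonal component. Hence $c_\tau(\vartheta_1)\ne c_\tau(\vartheta_2)$ for small $\tau$.

Now let $\zeta$ be any process, independent of the $\vartheta_i$. Define $\zeta_i(t)=\vartheta_i(t/\delta)$ on $[0,\delta]$, and $\zeta_i(t)=\zeta(t)$ on $(\delta,1]$. Then (1.2) holds, whereas

$$c_\tau(\zeta_1)-c_\tau(\zeta_2)=\delta^2\{c_\tau(\vartheta_1)-c_\tau(\vartheta_2)\}\ne0.$$

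Since $\zeta_1\to\zeta$ in law as $\delta\to0$, the proposition follows. □
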